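\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Proof of Reconstruction Error Bounds for Variance-Stabilized Compressed Sensing under Poisson or Poisson-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg, Bohra, Gurumoorthy and Rajwade bounded the error of $\ell_1$ minimization under a variance-stabilized constraint, for flux-preserving measurements with Poisson or Poisson-Gaussian noise. We give a short, self-contained proof of these bounds. It has two features: (1) The recovery argument consists of one rearrangement inequality, applied to two test vectors. It needs neither a partition of the error into blocks nor a convex decomposition into sparse vectors. (2) The noise is controlled by Chebyshev's inequality for the squared residual, without Taylor remainders or lower bounds on moments. The proof also relaxes the restricted isometry condition from $\delta_{2s}<\sqrt2-1$ to $\delta_{2s}<1/2$, and allows a constraint radius that does not depend on the Gaussian noise level.
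\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing (CS) with an optical device is subject to photon-counting noise, and often to Gaussian read-out noise as well. For a non-negative signal $x\in\mathbb{R}^m$ and a non-negative matrix $\Phi\in\mathbb{R}^{N\times m}$, the measurements are modelled as
\begin{equation}
y_i\sim \textrm{Poisson}\big((\Phi x)_i\big)+\mathcal{N}(0,\sigma^2),\qquad 1\le i\le N,
\label{eq:model}
\end{equation}
with all noise components independent. Pure Poisson noise is the case $\sigma=0$.

Error bounds for physically realizable matrices under Poisson noise go back to Raginsky \emph{et al.} \cite{Raginsky}. Garg \emph{et al.} \cite{Garg} treated both noise models by a convex program that compares the data with the model after a variance stabilization transform (VST). Their main result is \cite[Theorem 2]{Garg}, and its Poisson-Gaussian form is \cite[Theorem 4]{Garg}. Their proof bounds the variance of the norm of the stabilized residual, and then invokes the block argument of Cand\`es \cite{Candes}.

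The contributions of this paper are the following:
\begin{enumerate}
\item We prove both theorems together and from first principles. No sparse recovery theorem and no lemma of \cite{Garg} is used.
\item We replace the block argument by the single inequality in Eqn.~\ref{eq:key}, and the variance calculation by a one-line estimate.
\item We obtain the bounds under weaker conditions on the matrix and on the constraint radius.
\end{enumerate}

Section \ref{sec:prelims} fixes the notation. Section \ref{sec:theory} states the theorems and relates them to the statements in \cite{Garg}. Section \ref{sec:discussion} compares the argument with earlier ones, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}
\label{sec:prelims}
Fix $1\le s\le m$. For $v\in\mathbb{R}^m$, the vector $v_{[s]}$ retains $s$ entries of $v$ of largest magnitude and is zero elsewhere. The restriction of $v$ to an index set $U$ is $v_U$. The symbol $\succeq$ denotes entrywise inequality, and $t_+\triangleq\max(t,0)$.

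\subsection{Sensing Matrices}
As in \cite{Raginsky,Garg}, let $0<p<1$, let every entry of $\sqrt N\,\widetilde\Phi$ be either $-\sqrt{(1-p)/p}$ or $\sqrt{p/(1-p)}$, and put
\begin{equation}
\Phi=\sqrt{\frac{p(1-p)}{N}}\;\widetilde\Phi+\frac{1-p}{N}\,\mathbf{1}_{N\times m}.
\label{eq:Phi}
\end{equation}
The entries of $\Phi$ then lie in $\{0,1/N\}$. The matrix is held fixed, and all probabilities refer to the noise.

Let $\Psi$ be an $m\times m$ orthonormal matrix and let $B\triangleq\widetilde\Phi\Psi$. We say that $B$ has the restricted isometry property (RIP) of order $2s$ with constant $\delta$ if
\[
(1-\delta)\|v\|_2^2\le\|Bv\|_2^2\le(1+\delta)\|v\|_2^2
\]
for all $2s$-sparse $v$. Equivalently, $\mathrm{Id}-B_U^TB_U$ has spectral norm at most $\delta$ for every column submatrix $B_U$ with $|U|\le 2s$.

\subsection{Variance Stabilization Transforms}
With $d\triangleq c+\sigma^2$, define the transform (entrywise) and the residual magnitude by
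\[
T(v)\triangleq\sqrt{(v+d)_+},\qquad R(y,v)\triangleq\|T(y)-T(v)\|_2 .
\]
The positive part matters only when $y_i+d<0$, where the square root in \cite{Garg} is undefined. We assume throughout that
\begin{equation}
c\ge 3/8,\qquad\textrm{or}\qquad \sigma=0\ \textrm{ and }\ c\ge0 .
\label{eq:c}
\end{equation}
The theorems of \cite{Garg} are stated for the Anscombe transform \cite{Anscombe} and its Poisson-Gaussian generalization, both of which have $c=3/8$. The second alternative in Eqn.~\ref{eq:c} covers every other offset for Poisson noise, including the choice $c=0$ discussed there.

\section{Theory}
\label{sec:theory}
The first theorem shows that the true signal is feasible with high probability. The second turns this into an error bound.

\subsection{Theorem for the Residual Magnitude}
\textbf{Theorem 1:} Let $y$ follow Eqn.~\ref{eq:model} with $\Phi x\succeq\mathbf 1$, and write $R=R(y,\Phi x)$. Then:
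\begin{enumerate}
\item $\textrm{Var}[R^2]\le 4N$.
\item $E[R^2]\le N/2$.
\item If $\kappa,\tau>0$ and $\tau^2\ge\frac12+\frac2\kappa$, then $P(R\le\tau\sqrt N)\ge1-\kappa^2/N$.
\end{enumerate}
The proof is in Section \ref{subsec:thm1}.

\subsection{Key Theorem for Poisson and Poisson-Gaussian CS}
\textbf{Theorem 2:} Let $x=\Psi\theta\succeq0$ have intensity $I\triangleq\|x\|_1$. Let $y$ follow Eqn.~\ref{eq:model}, with $\Phi$ as in Eqn.~\ref{eq:Phi} and $\Phi x\succeq\mathbf 1$. Suppose that $B$ has the RIP of order $2s$ with constant $\delta<1/2$. Take any $\kappa,\tau>0$ with $\tau^2\ge\frac12+\frac2\kappa$, and set $\varepsilon=\tau\sqrt N$. Then, with probability at least $1-\kappa^2/N$, the problem
\[
(P):\quad \min_z\|z\|_1\quad\textrm{such that}\quad R(y,\Phi\Psi z)\le\varepsilon,\quad\|\Psi z\|_1=I,\quad\Psi z\succeq0
\]
has a solution, and every solution $\theta^\star$ satisfies
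\begin{equation}
\frac{\|\theta-\theta^\star\|_2}{I}\le C_1\sqrt N\,\tau\sqrt{\frac1I+\frac{dN}{I^2}}+\frac{C_2\,s^{-1/2}\|\theta-\theta_{[s]}\|_1}{I},
\label{eq:main}
\end{equation}
where
\[
C_1\triangleq\frac{4\sqrt{2(1+\delta)}}{\sqrt{p(1-p)}\,(1-2\delta)},\qquad C_2\triangleq\frac{\sqrt2}{1-2\delta}.
\]
The proof is in Section \ref{subsec:thm2}.

\medskip
\noindent\textbf{Remarks on the Theorem:}
\begin{enumerate}
\item \emph{The bounds of \cite{Garg}.} These assume $\delta<\sqrt2-1$ and use $\tau(\kappa)=1/\sqrt2+\nu/\kappa$. Here $\nu=3.29$ for Poisson noise, and $\nu^2=10(1+d)^2/(1+2d)$ for Poisson-Gaussian noise. In both cases $\nu\ge\sqrt{10}$, so
\[
\tau(\kappa)^2\ge\tfrac12+\sqrt2\,\nu/\kappa\ge\tfrac12+2/\kappa .
\]
Both bounds therefore follow for every $\kappa>0$, with $\varepsilon=\tau(\kappa)\sqrt N$. The statements in \cite{Garg} attach the RIP to $\widetilde\Phi$, but the proof there uses it for $B=\widetilde\Phi\Psi$, as we do.

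\item \emph{The radius.} The proof and the experiments in \cite{Garg} let $\varepsilon$ vary with $\kappa$ as above, whereas the printed statements freeze it at $\tau(1)\sqrt N$. Since $\tau(1)^2>14.5$, Theorem 2 also applies to the frozen radius, with $\tau=\tau(1)$ and any $\kappa\ge1/7$. For $1/7\le\kappa\le1$ this gives the printed inequalities. For Poisson noise and $\kappa>1$ it gives the printed inequality with $4\sqrt2\,C_1$ in place of $C_1$, because $\tau(1)\le4\sqrt2\,\tau(\kappa)$. The frozen statements fail as $\kappa\to0$, and the Poisson-Gaussian one also fails for large $\kappa$ (Section \ref{subsec:radius}). A statement for all $\kappa$ thus needs the varying radius.

\item \emph{The constants.} The statements in \cite{Garg} leave $C_1$ and $C_2$ unspecified. The argument there takes $p=1/2$ and yields
\[
\frac{16\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}\qquad\textrm{and}\qquad\frac{2+2(\sqrt2-1)\delta}{1-(1+\sqrt2)\delta}.
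\]
(It prints $4$ for $16$, because the factor $8$ in its step 4(a) is carried forward as the factor $2$ of \cite{Candes}.) For $p=1/2$ both constants in Theorem 2 are smaller than these.

\item \emph{Other offsets.} If $\sigma>0$ and $0\le c<3/8$, which is not the generalized Anscombe transform, our proof gives only $E[R^2]\le N$. Theorem 2 then holds under $\tau^2\ge1+2/\kappa$. This still admits $\tau(\kappa)$ for all $\kappa\le7$.
\end{enumerate}

\section{Conclusion, Comparisons to Prior Art and Future Work}
\label{sec:discussion}
\textit{Contributions:} The error bounds of \cite{Garg} follow from scalar moment estimates, Chebyshev's inequality and the rearrangement inequality. One radius serves for all $\sigma$, whereas the Poisson-Gaussian radius in \cite{Garg} grows linearly with $\sigma$.

\textit{Comparisons:} The noise analysis in \cite{Garg} bounds $\textrm{Var}[R]$, as the companion paper \cite{Patil} does for a Jensen-Shannon residual. Since $R$ is not a sum of independent terms, this takes a third-order Taylor expansion, a lower bound on $E[R^2]$, and an inequality that passes from $\textrm{Var}[R^2]$ to $\textrm{Var}[R]$. Working with $R^2$ removes all three. Our bound on the mean also repairs a step. In \cite{Garg} it is deduced from $(\sqrt{y+c}-\sqrt{\gamma+c})^2\le(y-\gamma)^2/(2(\gamma+c))$, which is false for $y=0$, $\gamma=4$, $c=3/8$. These comments refer to the arXiv version. We have not consulted the later journal version \cite{Bohra}.

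The recovery arguments known to us are of two kinds. The first cuts the error into blocks of size $s$ and sums RIP estimates over the blocks. Its simplest form \cite[Theorem 6.9]{FR}, which is also the one in the recent text \cite{BSS}, requires $\delta<1/3$ and so misses part of the range in \cite{Garg}. Reaching $\sqrt2-1$ takes a further treatment of the two leading blocks \cite{Candes}. The second kind first proves that the tail of the error is a convex combination of sparse vectors. The condition $\delta<1/2$ is due to Cai and Zhang \cite{CZ13}, and Xu and Xu \cite{Xu} gave a short proof of the underlying criterion by such a decomposition. This method also reaches the sharp threshold $1/\sqrt2$ \cite{CZ14}, so we claim no new threshold. Our proof dispenses with both decompositions and uses the RIP on a single index set.

Several ingredients are borrowed. Step 1 of Section \ref{subsec:thm2} is the linearization of \cite{Garg}. Step 2 is the usual cone inequality, and pairing $Bh$ with the image of the leading part of the error $h$ is also standard \cite{Candes,FR}. For sparse $\theta$, Eqn.~\ref{eq:key} is a dual form of a fact used by Rudelson and Vershynin \cite{RV}: unit vectors of the cone lie in a constant multiple of the convex hull of the sparse unit vectors. A related duality argument appears in \cite{NT}, and rearrangement is used to control the noise term of the Lasso in \cite{BLT}. The bound $f\le X^2/\mu$ below is the classical comparison of the Hellinger and $\chi^2$ distances.

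\textit{Future Work:} We leave open (1) whether another choice of test vectors reaches $\delta<1/\sqrt2$ as briefly, and (2) whether a short argument gives $E[R^2]\le N/2$ for the offsets in Remark 4.

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Theorem 1}
\label{subsec:thm1}
Consider a single measurement $y$ with mean $\gamma\ge1$, and put
\[
X\triangleq y-\gamma,\qquad V\triangleq\gamma+\sigma^2,\qquad\mu\triangleq\gamma+d=V+c,\qquad t\triangleq\frac{y+d}{\mu}=1+\frac X\mu .
\]
Cumulants of independent variables add, so $E[X^2]=V$, $E[X^3]=\gamma$ and $E[X^4]=3V^2+\gamma$. Since $|t_+-1|\le|t-1|$, the contribution of this measurement to $R^2$ is
\begin{equation}
f\triangleq\mu\big(\sqrt{t_+}-1\big)^2\le\frac{X^2}{\mu}\,q(t),\qquad q(t)\triangleq\frac1{(1+\sqrt{t_+})^2}\le1 .
\label{eq:f}
\end{equation}
For every $c\ge0$ this gives $E[f]\le1$ and $\textrm{Var}[f]\le E[f^2]\le(3V^2+\gamma)/\mu^2\le4$. The first statement follows by independence. The third follows from the first two by Chebyshev's inequality:
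\[
P(R^2>\tau^2N)\le P\big(R^2-E[R^2]>2N/\kappa\big)\le\frac{4N}{(2N/\kappa)^2}=\frac{\kappa^2}{N}.
\]
It remains to sharpen $E[f]\le1$ to $E[f]\le1/2$. (The bounds of \cite{Garg} need this only when $\kappa>7$.)

\emph{The Anscombe case, $c\ge3/8$.} For all real $t$,
\[
q(t)\le\tfrac14+\tfrac3{16}(2-t)^2=1-\tfrac34t+\tfrac3{16}t^2 .
\]
Indeed, $q\le\frac14$ for $t\ge1$, $q=1$ for $t\le0$, and $q\le1/(1+3t)\le1-\frac34t$ in between. Insert this in Eqn.~\ref{eq:f}, with $2-t=1-X/\mu$. Using $V\le\mu-\frac38$ and $\mu\ge\gamma\ge1$, we get
\begin{align*}
16\mu^3E[f]&\le7\mu^2V+9V^2-3\gamma(2\mu-1)\\
&\le7\mu^2(\mu-\tfrac38)+9(\mu-\tfrac38)^2-3(2\mu-1)\\
&=8\mu^3-(\mu-\tfrac38)(\mu-3)^2-(\tfrac32\mu-\tfrac{57}{64})\;\le\;8\mu^3 .
\end{align*}

\emph{Extension to all $c\ge0$ when $\sigma=0$.} Here
\[
f\le\frac{X^2}{(\sqrt y+\sqrt\gamma)^2}\le\frac{X^2}{8\gamma}+\frac{X^2}{4(y+1)}+\Big(\frac{7\gamma}8-\frac{\gamma^2}4\Big)\mathbf 1_{\{y=0\}} .
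\]
The second inequality is an equality at $y=0$. For $y\ge1$ it follows from $(\sqrt y+\sqrt\gamma)^{-2}\le\frac1{4\sqrt{y\gamma}}\le\frac1{8\gamma}+\frac1{8y}$ and $2y\ge y+1$. Writing $X=(y+1)-(\gamma+1)$ and using $E[1/(y+1)]=(1-e^{-\gamma})/\gamma$, we find $\gamma E[X^2/(y+1)]=\gamma+1-(\gamma+1)^2e^{-\gamma}$. Hence
\[
8\gamma e^{\gamma}\big(\tfrac12-E[f]\big)\ge(\gamma-2)e^\gamma+2+4\gamma-5\gamma^2+2\gamma^3\ge\gamma\big(3-5\gamma+\tfrac{13}6\gamma^2\big)>0 .
\]
Here we used $(\gamma-2)e^\gamma=\sum_{k\ge0}(k-2)\gamma^k/k!\ge-2-\gamma+\gamma^3/6$, and the last quadratic has discriminant $-1$. $\Box$

\subsection{Proof of Theorem 2}
\label{subsec:thm2}
By Theorem 1, $\theta$ is feasible for (P) with probability at least $1-\kappa^2/N$. Assume that it is. The feasible set is then non-empty and compact, so (P) has a solution. For any solution $\theta^\star$, put
\[
h\triangleq\theta^\star-\theta,\qquad a\triangleq\|h_{[s]}\|_2,\qquad b\triangleq s^{-1/2}\|\theta-\theta_{[s]}\|_1 .
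\]
We may assume $h\ne0$, so that $a>0$.
\begin{enumerate}
\item The signals $x$ and $x^\star\triangleq\Psi\theta^\star$ are non-negative with sum $I$. Hence the constant matrix in Eqn.~\ref{eq:Phi} annihilates $x^\star-x$, and the entries of $\Phi x$ and $\Phi x^\star$ lie in $[0,I/N]$. For $u,v$ in this interval, $|u-v|\le2\sqrt{I/N+d}\,|T(u)-T(v)|$. Feasibility of both points gives $\|T(\Phi x^\star)-T(\Phi x)\|_2\le2\varepsilon$, and therefore
\begin{equation}
\|Bh\|_2=\sqrt{\frac{N}{p(1-p)}}\,\|\Phi(x^\star-x)\|_2\le\frac{4\varepsilon\sqrt{I+dN}}{\sqrt{p(1-p)}} .
\label{eq:tube}
\end{equation}

\item Let $S$ be the set of $s$ indices retained in $\theta_{[s]}$. By minimality,
\[
\|\theta\|_1\ge\|\theta+h\|_1\ge\|\theta_S\|_1-\|h_S\|_1+\|h_{S^c}\|_1-\|\theta_{S^c}\|_1 .
\]
Thus $\|h-h_{[s]}\|_1\le\|h_{S^c}\|_1\le\|h_S\|_1+2\sqrt s\,b\le\sqrt s\,(a+2b)$.

\item For any $g\in\mathbb{R}^m$, let $\bar g_j$ and $\bar h_j$ be the magnitudes of the entries of $g$ and $h$, each sorted in decreasing order. Note that $\bar g_s\le\|g_{[s]}\|_2/\sqrt s$. The rearrangement inequality, the Cauchy-Schwarz inequality on the first $s$ terms, and step 2 give
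\begin{equation}
\langle g,h\rangle\le\sum_j\bar g_j\bar h_j\le a\|g_{[s]}\|_2+\bar g_s\|h-h_{[s]}\|_1\le2(a+b)\,\|g_{[s]}\|_2 .
\label{eq:key}
\end{equation}

\item Take $g=(\mathrm{Id}-B^TB)h_{[s]}$, and let $U$ be the union of the supports of $g_{[s]}$ and $h_{[s]}$. Then $|U|\le2s$ and $g_U=(\mathrm{Id}-B_U^TB_U)(h_{[s]})_U$, so $\|g_{[s]}\|_2\le\|g_U\|_2\le\delta a$. By Eqn.~\ref{eq:key},
\[
a^2=\langle h_{[s]},h\rangle=\langle Bh_{[s]},Bh\rangle+\langle g,h\rangle\le a\sqrt{1+\delta}\,\|Bh\|_2+2\delta a(a+b).
\]
Dividing by $a$ and adding $b$ yields $(1-2\delta)(a+b)\le\sqrt{1+\delta}\,\|Bh\|_2+b$.

\item Take $g=h$ in Eqn.~\ref{eq:key}. This gives $\|h\|_2^2\le2a(a+b)$, and so
\[
\|h\|_2\le\sqrt2\,(a+b)\le\frac{\sqrt2}{1-2\delta}\Big(\sqrt{1+\delta}\,\|Bh\|_2+b\Big).
\]
\end{enumerate}
Substituting Eqn.~\ref{eq:tube} with $\varepsilon=\tau\sqrt N$ and dividing by $I$ gives Eqn.~\ref{eq:main}. $\Box$

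\subsection{Counterexamples for Remark 2}
\label{subsec:radius}
These examples are not needed for the theorems. Freeze $\varepsilon=\tau(1)\sqrt N$.

\emph{Small $\kappa$.} Problem (P) is infeasible whenever $T(y_1)>\varepsilon+\sqrt{I/N+d}$. This event has a positive probability that does not depend on $\kappa$, and so exceeds $\kappa^2/N$ for small $\kappa$.

\emph{Large $\kappa$, Poisson-Gaussian noise.} Let $m=3$, $s=1$, $p=1/2$, $c=3/8$ and $d=\kappa=N^{1/4}$, with $N\to\infty$ through powers of two. Let $\sqrt N\,\widetilde\Phi$ consist of three columns of a Hadamard matrix, the first all ones, so that $\delta=0$. Let $\Psi$ have columns $e_1$ and $(e_2\pm e_3)/\sqrt2$, and let $x=Ie_1$ with $I=Nd$.

The signal $x'=(0,I/2,I/2)$ satisfies $\|T(\Phi x')-T(\Phi x)\|_2\le\sqrt{Nd}$. Moreover $\varepsilon\ge\sqrt{5Nd}$, and $R(y,\Phi x)\le\sqrt N$ with probability tending to one by Theorem 1. On that event $\Psi^Tx'$ is feasible, so $\|\theta^\star\|_1\le I/\sqrt2$ and $\|\theta-\theta^\star\|_2/I\ge1-1/\sqrt2$. However, the right side of Eqn.~\ref{eq:main} with $\tau=\tau(\kappa)$ equals $C_1\tau(\kappa)\sqrt{2/d}$. This tends to zero for any fixed $C_1$, and so does $\kappa^2/N$.

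\end{document}
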